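# How Much Can an Asymmetric Kernel Gain over the Empirical Distribution Function? Sharp Bounds for a Finite Set of Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The gamma kernel estimator improves the mean integrated square error (MISE) of the empirical distribution by a term of order $n^{-4/3}$. We ask how much any nonrandom probability kernel can gain when it must serve $m$ given distributions with nonnegative support. The kernel may depend arbitrarily on the design point, the sample size and the set of distributions.

For any $m$ densities with finite means, without smoothness, we show that one kernel gains at least a constant times $n^{-2m/(m+1)}$ for each of them. This exponent is sharp. For each $n$ we construct $m$ bounded densities for which no kernel has an average gain of larger order, and for each $\varepsilon>0$ a set independent of $n$ comes within a factor $n^\varepsilon$.

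For smooth densities with finite variances that satisfy a curvature condition, the best average gain has order $n^{-4/3}$, and we find its exact constant. For every pair of gamma distributions we find the exponent of the best average gain, which takes all values between $1$ and $4/3$.

**Keywords:** Asymmetric kernels; Cumulative distribution; Lower bound; Korovkin theorem.

## Introduction

Let $\mathbb F_n$ be the empirical distribution function of an i.i.d. sample $X_1,\dots,X_n$ from a distribution $F$ on $[0,\infty)$ with density $f$. Smoothing $\mathbb F_n$ can lower its error [1, 2]. To respect the boundary, [3] proposed estimators of the form

$$\hat F(x)=n^{-1}\sum_{i=1}^n\bar K(X_i;x),\qquad \bar K(t;x)=P(T_x\ge t).\tag{1}$$

We call the law of $T_x$ the kernel. Mansouri, Sayyid Al-Farttosi, Mombeini and Chinipardaz [4] used the gamma law with shape $x/b+1$ and scale $b$. The leading terms of their gain in MISE are

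$$\frac{\sqrt b}{n\sqrt\pi}\int_0^\infty\sqrt x\,f(x)\,dx-b^2\int_0^\infty\Big(f(x)+\frac x2f'(x)\Big)^2dx,\tag{2}$$

whose maximum has order $n^{-4/3}$. The same order appears for other asymmetric kernels [5] and for Szász–Mirakyan estimators [6]. These estimators are compared one at a time on finite lists of distributions, eight in [4]. This raises the question of how well the best kernel can do on such a list.

The closest earlier optimality result is that of [7]: among nonnegative convolution kernels, the uniform kernel is asymptotically best. Signed kernels can gain more than order $n^{-4/3}$ under stronger smoothness [8, 9], and [10] gives second order minimax bounds over smoothness classes. We know of no earlier sharp result for all kernels in (1) on a finite list.

Fix a *test set* $F_1,\dots,F_m$. We allow $T_x$ to have any law on $[0,\infty]$, measurable in $x$ and depending on $n$ and on the test set. Define

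$$\Delta_j=\mathrm{MISE}_{F_j}(\mathbb F_n)-\mathrm{MISE}_{F_j}(\hat F),\qquad G_n=\sup_{\text{kernels}}\ \frac1m\sum_{j=1}^m\Delta_j .$$

An upper bound on $G_n$ is a lower bound on the MISE of every estimator (1). It also limits the gain that can be guaranteed on any class containing the test set.

The kernel, including its bandwidth, is nonrandom and is the same for all $j$. The kernels that attain our bounds use the test set and need not make $\hat F$ monotone. Their purpose is to show that the bounds are sharp.

Our main result is that the worst case of $G_n$, over densities with a common bound, has order $n^{-2m/(m+1)}$. Thus the order $n^{-4/3}$ is available for any two densities with finite means, however rough, but it can fail for three.

Testing a positive operator against a nonnegative function that vanishes at one point is Korovkin's method [11], and its link with extreme points is classical [12]. Our example uses repeated folding, a device found in [13, 14], and reuses finitely many coordinates at all scales, as in [15].

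The next section gives the bounds for general $m$. We then treat pairs of distributions and the gamma family. The Appendix contains the construction. We use two assumptions.

**Assumption 1:** Each $F_j$ has a density $f_j$ on $(0,\infty)$ and a finite mean.

**Assumption 2:** The variances are finite, the $f_j$ are continuously differentiable on $(0,\infty)$, and $h=m^{-1}\sum_jf_j$ is positive there.

## Asymptotic properties of the best kernel estimator

Fix $x$, let $T,T'$ be independent copies of $T_x$, and put

$$B_j=EF_j(T)-F_j(x),\qquad S_j=\int\bar K(1-\bar K)\,dF_j=\tfrac12E|F_j(T)-F_j(T')| .$$

Under $F_j$, the variable $\bar K(X_1;x)$ has mean $F_j(x)+B_j$ and second moment $F_j(x)+B_j-S_j$. Hence the gain $\delta_j(x)$ in mean square error satisfies

$$n\delta_j(x)=S_j-nB_j^2+(2F_j(x)-1+B_j)B_j .\tag{3}$$

The last term is at most $|B_j|$ in absolute value.

The quantity $S_j$ is nonnegative and concave in the law of $T$. To *thin* a kernel by $p$ means to use it with probability $p$ and to take $T=x$ otherwise. This multiplies $B=(B_1,\dots,B_m)$ by $p$ and each $S_j$ by at least $p$.

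The right side of (3) is continuous in $x$ and weakly continuous in the law of $T$. Take a weakly dense sequence of laws with densities. Choosing at each $x$ the first one that meets a tolerance $\varepsilon e^{-x}$ gives a measurable kernel. So we may optimize separately at each $x$, and our results are unchanged if kernels must have densities. In particular,

$$G_n=\int_0^\infty g_n(x)\,dx,\qquad g_n(x)=\max_T\ \frac1m\sum_j\delta_j(x)\ge0 .$$

We write $|\cdot|$ for the Euclidean norm, $\langle a,a'\rangle=m^{-1}a\cdot a'$ and $\|a\|^2=\langle a,a\rangle$. The constants $c_m,C_m,n_m$ are positive and depend only on $m$.

**Theorem 1.** *Let Assumption 1 hold. Let $\ell>0$ be the infimum of the Lebesgue measures of the sets that have probability at least $1/2$ under some $F_j$. For every $n\ge n_m$ there is a kernel such that*

$$\Delta_j\ge c_m\,\ell\,n^{-2m/(m+1)}\qquad\text{for all }j=1,\dots,m .$$

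**Proof:** Fix $j$ and write $\mathbf F=(F_1,\dots,F_m)$. Put

$$W(x)=\max_T\{S_j-n|B|^2\},\qquad v=\varepsilon n^{-(m-1)/(m+1)} .$$

We first show that $\{W>v\}$ has $F_j$-probability at least $1/2$ if $\varepsilon=\varepsilon(m)$ is small.

Let $B^*$ be the bias vector of a maximizer at $x$, and let $\nu_x=2nB^*$. Mix the maximizer with a small proportion of another law. Concavity of $S_j$ and optimality give, for every law,

$$S_j-\nu_x\cdot B\le W(x)-n|B^*|^2 .$$

Taking $T=x$ gives $|\nu_x|^2\le4nW(x)$. Taking $T$ uniform on the two points $x,y$ gives

$$\nu_x\cdot(\mathbf F(y)-\mathbf F(x))\ge\tfrac12|F_j(y)-F_j(x)|-2W(x).\tag{4}$$

For finite measures $\mu,\mu'$ on the line, the Hardy–Littlewood inequality states that the points lying in an interval $I$ with $\mu'(I)>\Lambda\mu(I)$ have $\mu$-measure at most $2\mu'(\mathbb R)/\Lambda$. Apply it with $\mu=F_j$ and $\mu'=\sum_iF_i$. For $x$ outside a set of $F_j$-probability at most $1/4$,

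$$|\mathbf F(y)-\mathbf F(x)|\le8m|F_j(y)-F_j(x)|\quad\text{for all }y.\tag{5}$$

Let $A$ be the set of $x$ that satisfy (5) and $W(x)\le v$. Choose a maximal subset of $A$ whose values under $F_j$ are at least $8v$ apart. For distinct $x,y$ in this subset, the right side of (4) is at least $|F_j(y)-F_j(x)|/4$. This positive lower bound survives when each $\nu_x$ is stretched to length $R=2\sqrt{nv}$.

Adding the inequalities for $(x,y)$ and $(y,x)$, the stretched vectors satisfy

$$(\nu_x-\nu_y)\cdot(\mathbf F(y)-\mathbf F(x))\ge\tfrac12|F_j(y)-F_j(x)| .$$

By (5), $|\nu_x-\nu_y|\ge1/(16m)$. A sphere of radius $R$ in $\mathbb R^m$ holds at most $C_m(1+R)^{m-1}$ such points. By maximality, the $F_j$-probability of $A$ is at most

$$16v\,C_m(1+R)^{m-1}\le C_m'\big(\varepsilon+\varepsilon^{(m+1)/2}\big).$$

This is at most $1/4$ for small $\varepsilon$, which proves the claim.

Now choose $A_j\subset\{W>v\}$ of Lebesgue measure $\ell$. At $x\in A_j$, take a kernel with $S_j-n|B|^2>v$ and thin it by $v/S_j$. The result has $S_j\ge v$ and $n|B|^2\le v$. Outside $A_j$ take $T=x$.

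This gives one kernel for each $j$. Use each of them with probability $p=1/(2m^2)$, and take $T=x$ with the remaining probability. By (3), concavity and the Cauchy–Schwarz inequality, for every $i$,

$$n\Delta_i\ge p\ell v-p^2m^2\ell v-pm\ell\sqrt{v/n}.$$

This is at least $p\ell v/4$ once $nv\ge16m^2$. ∎

**Theorem 2.** *Let $m\ge2$. There are test sets on $[0,1]$, with densities between $1/2$ and $3/2$, as follows.*

*a. For every $n$ there is one with $G_n\le C_m\,n^{-2m/(m+1)}$.*

*b. For every $\varepsilon>0$ there is one, independent of $n$, with $G_n=O(n^{-2m/(m+1)+\varepsilon})$.*

**Proof:** Put $d=m-1$. For an even $M\ge2$, let $N=M^d$ and $\theta=1/(80dM)$. Take the functions $Y_1,\dots,Y_{d-1},Z$ of Lemma 2 in the Appendix, and define on $[0,1]$

$$F_1(t)=t,\qquad F_{i+1}(t)=t+\frac{Y_i(t)}4\quad(1\le i<d),\qquad F_m(t)=t+\frac{Z(t)}{4d}.$$

These are distribution functions with densities in $[1/2,3/2]$.

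No gain is possible at $x>1$. Let $x\in[0,1]$ and replace $T$ by $\min(T,1)$, which does not change (3). The function $P$ of Lemma 2 is a constant plus a linear combination of the $F_j$ with coefficients bounded by $C_m$. Hence, for every $k\ge0$,

$$E|T-x|\le\theta^{-k}EP(T)\le3dN^{-k}+C_m\theta^{-k}\|B\| .$$

Also $S_j\le\frac32E|T-x|$. Insert this in (3), average over $j$, maximize over $\|B\|$ and integrate. We get

$$nG_n\le C_m\big(N^{-k}+\theta^{-2k}/n\big).$$

For part a, take $k=1$ and $M=2\lceil n^{1/(m+1)}\rceil$.

For part b, fix $M$ and take $k=\lfloor\log n/\log(N\theta^{-2})\rfloor$. Then $nG_n=O(n^{-\tau})$, where

$$\tau=\frac{d\log M}{d\log M+2\log(80dM)} .$$

This tends to $(m-1)/(m+1)$ as $M\to\infty$. ∎

Densities bounded by $3/2$ have $\ell\ge1/3$. So Theorems 1 and 2a show that the infimum of $G_n$ over such test sets has exact order $n^{-2m/(m+1)}$. The same holds with $\min_j\Delta_j$ in place of the average.

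We next consider an individual test set. Let $H=m^{-1}\sum_jF_j$, and define a continuous curve $\gamma:[0,1]\to\mathbb R^m$ by $\gamma(H(x))=\mathbf F(x)$. The coordinates of $\gamma(u)$ have average $u$. With $u=H(x)$ and $U=H(T)$, monotonicity of the $F_j$ gives

$$B=E\gamma(U)-\gamma(u),\qquad \frac1m\sum_jS_j=S(U):=\tfrac12E|U-U'| .$$

A *support function* at $u\in(0,1)$ is a function $P(t)=\langle\nu,\gamma(t)-\gamma(u)\rangle$, with $\|\nu\|\le1$, that is nonnegative on $[0,1]$. Under Assumption 2, $\gamma$ is twice continuously differentiable on $(0,1)$. Let $\kappa(u)$ be the largest value of $P''(u)$ among the support functions at $u$, and put

$$C^*=\frac{3^{1/3}}4\int_0^\infty\kappa(H(x))^{-2/3}\,dx\in(0,\infty].$$

The *curvature condition* requires, at every $u\in(0,1)$, a support function that is positive for $t\ne u$ and satisfies

$$P(t)\ge k(u)(t-u)^2\quad\text{between }u\text{ and the nearer endpoint of }[0,1].\tag{6}$$

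Here $k$ is a positive function with $\int_0^\infty k(H(x))^{-2/3}dx<\infty$.

**Theorem 3.** *Let Assumption 1 hold.*

*a. The sequence $nG_n$ converges. Its limit is positive if and only if, for a set of $x$ of positive Lebesgue measure, $\mathbf F(x)$ is not an extreme point of the convex hull of $\gamma$.*

*b. Under Assumption 2, $\liminf n^{4/3}G_n\ge C^*$.*

*c. Under Assumption 2 and the curvature condition, $n^{4/3}G_n\to C^*<\infty$.*

**Proof:** Let $V_n(u)=\max_U\{S(U)-n\|B\|^2\}$. Thinning gives $V_{cn}\ge V_n/c$ for $c\ge1$. Also $\|B\|\le\varepsilon n\|B\|^2+1/(4\varepsilon n)$. So (3) yields, for $0<\varepsilon<1$,

$$\frac{V_n(u)}{1+\varepsilon}-\frac1{4\varepsilon n}\le ng_n(x)\le\frac{V_n(u)}{1-\varepsilon}+\frac1{4\varepsilon n}.\tag{7}$$

The gain cannot exceed the error of $\mathbb F_n$. Hence $ng_n(x)\le s(x)$, where $s=\min(H,1-H)$.

For part a, weak compactness shows that $V_n(u)$ decreases to

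$$V_\infty(u)=\max\{S(U):E\gamma(U)=\gamma(u)\}.$$

This is positive exactly when $\gamma(u)$ is the mean of a nondegenerate law on the curve, that is, when it is not extreme. By (7) and dominated convergence, $nG_n\to\int V_\infty(H(x))\,dx$.

For part b, let $\mathcal C$ be the convex cone generated by the vectors $\gamma(t)-\gamma(u)$. By duality for cones,

$$\inf_{z\in\mathcal C}\|\gamma''(u)+z\|=\max\{\langle\nu,\gamma''(u)\rangle:\ \|\nu\|\le1,\ \langle\nu,z\rangle\ge0\text{ on }\mathcal C\}=\kappa(u).$$

Given $a>\kappa(u)$, we can therefore choose finitely many $t_i$ and $w_i\ge0$ with

$$\Big\|\gamma''(u)+\sum_iw_i(\gamma(t_i)-\gamma(u))\Big\|<a .$$

Let $U=t_i$ with probability $w_i\sigma^2/2$, and otherwise let $U$ be uniform on $[u-\sqrt3\sigma,u+\sqrt3\sigma]$. For small $\sigma$ we have $S(U)=\sigma/\sqrt3+O(\sigma^2)$ and $\|B\|\le a\sigma^2/2$. Now

$$\max_{\sigma>0}\Big\{\frac\sigma{\sqrt3}-\frac{na^2\sigma^4}4\Big\}=\frac{3^{1/3}}4(na^2)^{-1/3},\tag{8}$$

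and the maximizer has order $n^{-1/3}$. Let $a\downarrow\kappa(u)$ and apply (7) and Fatou's lemma.

For part c, take $0<a<\kappa(u)$. Mix a maximizing support function with a small multiple of the one in (6). This gives a support function $P$ with $P''(u)>a$ that is positive away from $u$. Thus, for some $r,c>0$, we have $P(t)\ge a(t-u)^2/2$ when $|t-u|\le r$, and $P(t)\ge c$ elsewhere.

Let $\tilde U=U$ if $|U-u|\le r$, and $\tilde U=u$ otherwise. If $q$ is its quantile function, the Cauchy–Schwarz inequality gives the classical bound

$$S(\tilde U)=\int_0^1(2p-1)(q(p)-u)\,dp\le\big(E(\tilde U-u)^2/3\big)^{1/2}.$$

Since $EP(U)\le\|B\|$, it follows that

$$S(U)\le S(\tilde U)+E|U-\tilde U|\le\Big(\frac{2\|B\|}{3a}\Big)^{1/2}+\frac{\|B\|}c .$$

The last term is at most $\varepsilon n\|B\|^2+1/(4\varepsilon c^2n)$. Put $\|B\|=a\sigma^2/2$ and use (8). Letting $\varepsilon\downarrow0$ and $a\uparrow\kappa(u)$, and recalling (7) and the proof of part b, we obtain

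$$n^{4/3}g_n(x)\to\tfrac14\,3^{1/3}\kappa(u)^{-2/3}.$$

It remains to dominate this sequence. The positive and negative parts of $U-u$ have means that differ by at most $\|B\|$. By (6), one of these means is at most $(\|B\|/k(u))^{1/2}$. Therefore

$$S(U)\le E|U-u|\le2(\|B\|/k(u))^{1/2}+\|B\| .$$

Together with (7) and $ng_n\le s$, this gives, for an absolute constant $C$,

$$ng_n(x)\le C\min\{s(x),(nk(u)^2)^{-1/3}\}+C\min\{s(x),n^{-1}\}.\tag{9}$$

So $n^{4/3}g_n\le C\,k(H)^{-2/3}+Cs^{2/3}$. This is integrable by the curvature condition and the finite variances. ∎

The constant $C^*$ can be compared with (2). Write $\mathbf f=\mathbf F'$. A support function at $H(x)$ satisfies $\langle\nu,\mathbf f(x)\rangle=0$ and $\langle\nu,\mathbf f'(x)\rangle=h(x)^2P''(H(x))$. Hence $\|\mathbf f+x\mathbf f'/2\|\ge xh^2\kappa/2$.

Now apply (8) with $\sigma=h\sqrt{xb}$ and with $\sqrt\pi$ in place of $\sqrt3$. For every $b$, the average of (2) over the test set is at most $(3/\pi)^{2/3}C^*n^{-4/3}$. Since $(3/\pi)^{2/3}<0.97$, the gamma kernel expansion never reaches the optimum in Theorem 3c.

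## Results for two distributions

For $m=2$ the geometry reduces to the likelihood ratio. Put $\rho=f_2/(f_1+f_2)$, and recall that $s=\min(H,1-H)$.

**Theorem 4.** *Let $m=2$ and let Assumptions 1–2 hold.*

*a. We have $\lim nG_n>0$ if and only if $\rho$ is not strictly monotone.*

*b. Suppose that $\rho'>0$, and put $D=h/\rho'$. Suppose also that $D(t)/D(x)$ stays between two positive constants whenever $|H(t)-H(x)|\le s(x)/2$. Then*

$$G_n\asymp\frac1n\int_0^\infty\min\Big\{s(x),\Big(\frac{D(x)^2}n\Big)^{1/3}\Big\}\,dx.\tag{10}$$

*Moreover, whether the following integral is finite or infinite,*

$$n^{4/3}G_n\to C^*=\frac{3^{1/3}}8\int_0^\infty\left[\frac{(f_1+f_2)^4(f_1^2+f_2^2)}{(f_1f_2'-f_1'f_2)^2}\right]^{1/3}dx.\tag{11}$$

**Proof:** We have $\gamma(u)=(2u-2R(u),\,2R(u))$, where $R'(H(x))=\rho(x)$.

If $\rho$ is strictly monotone, every point of the curve is extreme. Otherwise the second divided difference of $R$ does not have a constant strict sign. By continuity it vanishes at some ordered triple, and the middle point of that triple is not extreme. The extreme points of a compact convex set in the plane form a closed set, so a whole arc is not extreme. Part a now follows from Theorem 3a.

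For part b, a support function has $P'(u)=0$. Thus $\nu=c(-\rho(x),1-\rho(x))$ for some $c\ge0$, and

$$P(t)=c\{R(t)-R(u)-R'(u)(t-u)\},\qquad R''(u)=1/D(x).$$

The constraint $\|\nu\|\le1$ gives $\kappa^{-2}=D^2\{\rho^2+(1-\rho)^2\}/2$, which yields the formula for $C^*$.

With $c=1$, the hypothesis on $D$ gives (6) with $k(u)$ a constant multiple of $1/D(x)$. So the curvature condition holds when $C^*<\infty$. Theorem 3c then proves (11), and Theorem 3b proves it when $C^*=\infty$.

Inequality (9) uses only (6), so it holds in both cases. Its last term has integral $O(n^{-1/2})$, while the integral in (10) is at least a constant times $n^{-1/3}$. This gives the upper bound in (10).

For the lower bound, let $U$ be uniform on $[u-\sigma,u+\sigma]$ with $\sigma\le s(x)/2$. Then $S(U)=\sigma/3$ and $\|B\|\le C\sigma^2/D(x)$. Take $\sigma$ to be a small constant times the integrand in (10), so that $V_n(u)\ge\sigma/4$. By (7) and $g_n\ge0$,

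$$ng_n(x)\ge\sigma/6-\min\{s(x),n^{-1}\}.$$

Integration completes the proof. ∎

## The best gain for two gamma distributions

Consider two distinct gamma laws. After a change of scale and of labels, $F_1$ has shape $\alpha$ and rate $\lambda\ge1$, and $F_2$ has shape $\beta$ and rate $1$, with $\alpha<\beta$ if $\lambda=1$.

**Corollary.** *If $\alpha>\beta$, then $G_n\asymp n^{-1}$. If $\alpha\le\beta$, then $G_n=n^{-\omega+o(1)}$, where*

$$\omega=\min\Big\{\frac43,\ 1+\frac{\alpha+1}{2\beta-\alpha},\ \frac{2\lambda}{2\lambda-1}\Big\}.$$

*In the second case (11) holds, and its limit is finite if and only if $\beta<2\alpha+3/2$ and $\lambda<2$.*

**Proof:** We have $\rho'=\rho(1-\rho)\{(\beta-\alpha)/x+\lambda-1\}$. This changes sign if $\alpha>\beta$, and Theorem 4a applies.

Let $\alpha\le\beta$, so that $\rho'>0$. As $x\to0$,

$$s\asymp x^\alpha,\qquad D\asymp\begin{cases}x^{2\alpha-\beta},&\alpha<\beta,\\ x^{\alpha-1},&\alpha=\beta.\end{cases}$$

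As $x\to\infty$,

$$s\asymp x^{\beta-1}e^{-x},\qquad D\asymp\begin{cases}x^{2\beta-\alpha-1}e^{(\lambda-2)x},&\lambda>1,\\ x^{2\beta-\alpha}e^{-x},&\lambda=1.\end{cases}$$

The condition $|H(t)-H(x)|\le s(x)/2$ forces $t\asymp x$ near zero and $|t-x|=O(1)$ near infinity. So Theorem 4b applies. These estimates also show that $D^{2/3}$ is integrable exactly in the stated range.

We now evaluate the integral in (10). An end at which $D^{2/3}$ is integrable contributes order $n^{-1/3}$.

If $\beta\ge2\alpha+3/2$, the two terms of the minimum cross at $x\asymp n^{-1/(2\beta-\alpha)}$. The origin then contributes order $n^{-1/3}\log n$ in the case of equality, and order $n^{-(\alpha+1)/(2\beta-\alpha)}$ otherwise.

If $\lambda\ge2$, the two terms cross at $x=(\log n)/(2\lambda-1)+O(\log\log n)$. The tail then contributes $n^{-1/(2\lambda-1)+o(1)}$. ∎

Table 1 lists exact orders. For the exponential rows, the integrand in (10) is comparable to $\min\{e^{-x},n^{-1/3}e^{2(\lambda-2)x/3}\}$ on $x\ge1$.

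**Table 1.** The best average gain over all kernels in (1).

| Pair of distributions | Order of $G_n$ |
|---|---|
| Exponential, rate ratio $1<\lambda<2$ | $n^{-4/3}$, with constant (11) |
| Exponential, rate ratio $2$ | $n^{-4/3}\log n$ |
| Exponential, rate ratio $\lambda>2$ | $n^{-2\lambda/(2\lambda-1)}$ |
| Gamma, shapes $0.7$ and $4$, common scale | $n^{-90/73}$ |
| Gamma, nonmonotone likelihood ratio | $n^{-1}$ |

By the first row, no nonrandom probability kernel improves the order in [4] uniformly on a class that contains two exponential laws with rate ratio between $1$ and $2$. The fourth row is a pair from the simulation study of [4]. For that pair a larger order of average gain is possible, and it comes from the boundary region.

For $m\ge3$ we have not determined whether a single test set, independent of $n$, can satisfy Theorem 2b with $\varepsilon=0$.

## Appendix

Let $d\ge1$, let $M\ge2$ be even, and put $N=M^d$. Define

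$$y_i(t)=\operatorname{dist}(t,2M^{-i}\mathbb Z)\quad(0\le i\le d),$$

$$\Phi_i(y)=\frac1M\sum_{r=1}^{M-1}|y-rM^{-i-1}|\quad(0\le i<d),\qquad z(t)=\sum_{i=0}^{d-1}\{\Phi_i(y_i(t))-\Phi_i(0)\}.$$

On $[0,1]$ we have $y_0(t)=t$. The functions $y_1,\dots,y_d,z$ vanish at $0$ and $1$, and $z$ is $d$-Lipschitz.

Put $\chi(t)=\operatorname{dist}(t,N^{-1}\mathbb Z)$. Since $y_i(t)\equiv\pm t$ modulo $2M^{-i}$, we have

$$y_{i+1}(y_i(t))=y_{i+1}(t),\qquad\chi(y_i(t))=\chi(t).$$

Let $I_j=[j/N,(j+1)/N]$ for $0\le j<N$. For $u$ in the interior of $I_j$, the point $y_i(u)$ avoids the corners of $\Phi_i$. Thus $\xi_{ji}=\Phi_i'(y_i(u))\in[-1,1]$ does not depend on $u$, and neither does

$$P_j(t)=z(t)-z(u)-\sum_{i=0}^{d-1}\xi_{ji}\{y_i(t)-y_i(u)\}.$$

This function vanishes on $I_j$.

**Lemma 1.** *For all $j,l$ and $t\in I_l$,*

$$P_j(t)\ge\frac{\operatorname{dist}(t,I_j)}M,\qquad P_j(t)\ge\chi(t)\sum_{i=0}^{d-1}|\xi_{li}-\xi_{ji}| .$$

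**Proof.** By continuity we may take $t$ in the interior of $I_l$. Let $\mathcal K_i$ be the set of corners of $\Phi_i$ between $y_i(u)$ and $y_i(t)$. Then

$$P_j(t)=\frac2M\sum_{i=0}^{d-1}\sum_{c\in\mathcal K_i}|y_i(t)-c|.\tag{A.1}$$

Each distance in (A.1) is at least $\chi(t)$, and $|\xi_{li}-\xi_{ji}|=2|\mathcal K_i|/M$. This proves the second inequality.

For the first, put $e_i=|y_i(t)-y_i(u)|$. Let $r_i$ be the largest of the distances $|y_i(t)-c|$ with $c\in\mathcal K_i$, or zero if $\mathcal K_i$ is empty. On $[0,M^{-i}]$ the map $y_{i+1}$ has slope $\pm1$ and changes direction only at the corners of $\Phi_i$. Hence $e_{i+1}\ge e_i-2r_i$. By (A.1),

$$MP_j(t)\ge\sum_{i=0}^{d-1}(e_i-e_{i+1})=e_0-e_d\ge|t-u|-1/N .$$

For $l\ne j$, let $u$ tend to the endpoint of $I_j$ farther from $t$. For $l=j$ both sides of the inequality vanish. ∎

**Lemma 2.** *Let $\theta=1/(80dM)$. There are $\frac43$-Lipschitz functions $Y_1,\dots,Y_{d-1}$ and a $2d$-Lipschitz function $Z$ on $[0,1]$, all vanishing at $0$ and $1$, with the following property. For every integer $k\ge0$ and every $x\in[0,1]$ there is a function*

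$$P=Z-\sum_{i=1}^{d-1}a_iY_i-L,\qquad L\text{ affine},\quad|a_i|\le2,\quad|L'|\le2,$$

*such that*

$$P(t)\ge\theta^k|t-x|\ \text{ on }[0,1],\qquad P(x)\le3d(\theta/N)^k .$$

**Proof.** All sums below run over $1\le i<d$. Put $\eta=4\theta=1/(20dM)$. For $t=(l+w)/N$ with $w\in[0,1]$, we require

$$Y_i(t)=y_i(t)+\frac{Y_i(w)}{4N},\qquad Z(t)=z(t)+\frac1{4N}\Big\{\sum_i\xi_{li}Y_i(w)+\eta Z(w)\Big\}.$$

On the space of Lipschitz functions vanishing at $0$ and $1$, these equations define contractions, first for each $Y_i$ and then for $Z$. Their solutions satisfy

$$\operatorname{Lip}Y_i\le\frac43,\qquad\operatorname{Lip}Z\le\frac{d+(d-1)/3}{1-\theta}\le2d .$$

We use induction on $k$. Since $|Z|\le d$, the function $P=Z+d+1$ works for $k=0$.

For the induction step, write $x=(j+x')/N$ with $x'\in[0,1]$. Let $P=Z-\sum_ia_iY_i-L$ be the function for $(k,x')$. Write $P_j=z-\sum_i\xi_{ji}y_i-L_j$, where $L_j$ is affine with slope $\xi_{j0}$. Let $\bar y_i$ be the affine function that agrees with $y_i$ on $I_j$. Define $\tilde P=Q-R$, where

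$$Q=Z-\sum_i\xi_{ji}Y_i-L_j,\qquad R(t)=\eta\sum_ia_i\{Y_i(t)-\bar y_i(t)\}+\frac\theta NL(Nt-j).$$

The coefficients of the $Y_i$ in $\tilde P$ are bounded by $1+2\eta\le2$. The slope of its affine part is bounded by $1+2d\eta+2\theta\le2$. So $\tilde P$ has the required form.

For $t=(l+w)/N$, the defining equations give

$$Q(t)=P_j(t)+\frac1{4N}\Big\{\sum_i(\xi_{li}-\xi_{ji})Y_i(w)+\eta Z(w)\Big\}.\tag{A.2}$$

On $I_j$ it follows that $\tilde P(t)=(\theta/N)P(Nt-j)$. Hence

$$\tilde P(t)\ge\theta^{k+1}|t-x|\ \text{ on }I_j,\qquad\tilde P(x)\le3d(\theta/N)^{k+1}.$$

Now let $t\notin I_j$. Let $t_0$ be the nearer endpoint of $I_j$, and put $r=|t-t_0|\ge\chi(t)$. We have $|Y_i(w)|\le2N\chi(t)$ and $|Z(w)|\le2dN\chi(t)$. By (A.2) and both parts of Lemma 1,

$$Q(t)\ge\frac{P_j(t)}2-\frac{d\eta r}2\ge\frac r{2M}-\frac{d\eta r}2\ge9d\eta r .$$

Also $Q(t_0)=0$, and $\operatorname{Lip}R\le\frac{14}3(d-1)\eta+2\theta\le5d\eta$. Therefore

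$$\tilde P(t)\ge\tilde P(t_0)+4d\eta r\ge\theta^{k+1}\big(|t_0-x|+r\big)=\theta^{k+1}|t-x| .$$

This completes the induction. ∎
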